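\documentclass[letterpaper, 10 pt, conference]{IEEEtran}
\usepackage{amsmath, amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}

\title{An Elementary Proof of the Redundancy of Slepian-Wolf Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the redundancy of Slepian-Wolf coding for a memoryless pair on finite alphabets. For block length $n$ and error probability $\epsilon\le1/4$, the least redundancy is $\sigma\sqrt{2\ln(1/\epsilon)/n}$ up to $O(1/\sqrt n+\ln(1/\epsilon)/n)$, with a further $O(\epsilon)$ for variable rate prefix codes. Here $\sigma^2$ is an explicit variance, one for each class of codes. One argument covers fixed and variable rates. Its converse uses Kraft's inequality, a linear change of measure and Chebyshev's inequality, and needs neither types nor a limit theorem. We obtain the two converse theorems of Xu (2013) as stated, and the two achievability theorems with a missing factor $\sqrt2$ restored. Without that factor they are false.
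\end{abstract}

\section{Introduction}
Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of a pair $(X,Y)$ on finite alphabets. An encoder sees $X^n$ alone and sends a binary codeword. A decoder must recover $X^n$ from this codeword and $Y^n$, with error probability at most $\epsilon$. Slepian and Wolf \cite{SW} showed that the limiting rate for this task is $H(X|Y)$. The amount by which the rate of a code exceeds $H(X|Y)$ is its {\em redundancy}.

He, Lastras-Monta\~no, Yang, Jagmohan and Chen \cite{he} proved, under conditions on $\epsilon=\epsilon_n$, that the least redundancy is asymptotic to a constant times $\sqrt{\ln(1/\epsilon_n)/n}$. The constant is in general smaller for variable rate codes than for fixed rate codes. The variable rate constant also appears in the reliability function \cite{chen}. Kuzuoka \cite{kuz1}, \cite{kuz2} simplified the achievability part. Xu \cite{xu} treated both directions with explicit remainders, using types and the tail estimates and converse technique of Yang and Meng \cite{nep}, \cite{jar}.

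For fixed rates, a short route is to combine the information spectrum bounds \cite{mk} with a moderate deviations theorem; see \cite{ztm}. For variable rates, Kuzuoka and Watanabe \cite{kw} gave one-shot bounds in terms of conditional quantiles, and noted that they apply to the redundancy. On that route one must still bound a conditional tail from below for each source sequence, and then average over an arbitrary allocation of the error probability among the sequences.

We avoid both tasks. Let $\rho_f$ and $\rho_v$ be the least redundancies of fixed rate and variable rate codes. For all $n\ge1$ and $0<\epsilon\le1/4$, Theorems 1--4 below give
\begin{align}
\rho_f&=\sigma_H\sqrt{\frac{2\ln(1/\epsilon)}{n}}+O\Big(\frac1{\sqrt n}+\frac{\ln(1/\epsilon)}{n}\Big),\label{mainf}\\
\rho_v&=\sigma_D\sqrt{\frac{2\ln(1/\epsilon)}{n}}+O\Big(\frac1{\sqrt n}+\frac{\ln(1/\epsilon)}{n}+\epsilon\Big),\label{mainv}
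\end{align}
where $\sigma_H$ and $\sigma_D$ are defined in \eqref{sigmas} and the implied constants depend only on $P_{XY}$. Suppose that $\epsilon_n\to0$ and $\ln(1/\epsilon_n)=o(n)$, and for variable rates also that $\epsilon_n=o(\sqrt{\ln(1/\epsilon_n)/n})$. Then the remainders are $o(\sqrt{\ln(1/\epsilon_n)/n})$, which gives the expansions of \cite{he}. The four theorems of \cite{xu} also follow, once the constant in two of them is corrected (Section IV-C).

The simplification lies in the converse. We multiply the law of each pair by $1+\lambda U_i$, where $U_i$ is the part of $-\ln p(X_i|Y_i)$ to which the codeword length cannot adapt. The pairs stay i.i.d.\ and the law of the length is unchanged. Letting $\lambda$ vary, we bound the whole lower tail of the centered length by Chebyshev's inequality, and one integration finishes the proof.

The ingredients have earlier sources. Achievability is random binning \cite{cover} with a bound in the manner of Gallager \cite{gallager} and Bernstein's moment estimate; rates that are additive over the letters appear in \cite{merhav}. Step 1 of the converse is the one-shot bound of \cite{mk} and \cite[Theorem 4]{kw}. Tilting a channel and applying Chebyshev's inequality is the classical sphere packing method \cite{sgb}, and densities of the form $1+\lambda U$ are standard in statistics \cite[Ch.~25]{vdv}. Everything we use for Theorems 1--4 is proved below.

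Section II fixes the notation and proves one lemma. Section III treats achievability and Section IV the converse.

\section{Preliminary}
\subsection{Notation}
Information is measured in nats. Letters of probability zero are deleted, but $P_{XY}$ may have zero entries. Put $Z_i=-\ln p(X_i|Y_i)$, and fix a constant $b\ge1$ such that $0\le Z_i\le b$ on the support of $P_{XY}$. Define
\begin{equation}\label{sigmas}
\sigma_H^2=\Var Z_1,\qquad \sigma_D^2=\E\,\Var(Z_1|X_1).
\end{equation}
Given $X_1$, the variable $Z_1$ differs from $-\ln\frac{p(Y_1|X_1)}{p(Y_1)}$ by a constant. So $\sigma_D^2$ is the conditional information variance, written $\sigma_D^2(P_X;P)$ in \cite{xu}.

We split $Z_i=M_i+U_i$ according to the class of codes:
\[
\begin{array}{lll}
\text{variable rate:}&M_i=\E[Z_i|X_i],&\sigma=\sigma_D;\\[2pt]
\text{fixed rate:}&M_i=H(X|Y),&\sigma=\sigma_H.
\end{array}
\]
In both cases $|U_i|\le b$, $\E U_i=0$ and $\E U_i^2=\sigma^2$. With $M=\sum_iM_i$ and $U=\sum_iU_i$,
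\begin{equation}\label{split}
-\ln p(X^n|Y^n)=M+U.
\end{equation}
Here $M$ is a function of $X^n$ with $0\le M\le nb$ and $\E M=nH(X|Y)$. Finally, for $0<\epsilon<1$ put
\[
a=\sqrt{2\ln(1/\epsilon)},\qquad \tau=\sigma\sqrt n+ab.
\]

\subsection{Moment Bounds}
{\bfseries Lemma 1:} Let $0\le\lambda\le a/\tau$ and $z=\lambda U_1$. Then $|z|<1$, and
\begin{align}
n\,\E[(1+z)U_1^2]&\le\tau^2,\label{m1}\\
n\,\E[e^z-1]&\le\lambda^2\tau^2/2,\label{m2}\\
n\,\E[(1+z)\ln(1+z)]&\le\lambda^2\tau^2/2,\label{m3}\\
n\,\E[(1+z)\ln^2(1+z)]&\le\lambda^2\tau^2.\label{m4}
\end{align}
{\em Proof:} If $\sigma=0$, then $U_1=0$ and there is nothing to prove. Otherwise $|z|\le\lambda b<1$. Since $\sigma\sqrt n=\tau-ab\le\tau(1-\lambda b)$,
\begin{equation}\label{tau}
n\sigma^2(1+\lambda b)\le\tau^2.
\end{equation}
This gives \eqref{m1}. The power series of $e^z-1$ and of $(1+z)\ln(1+z)$ both begin with $z+z^2/2$. For $j\ge3$ their $j$th coefficients are at most $1/(j(j-1))$ in absolute value, and these bounds sum to $1/2$. Both functions are therefore at most $z+z^2(1+\lambda b)/2$. Taking expectations and using \eqref{tau} gives \eqref{m2} and \eqref{m3}. For \eqref{m4}, write $1+z=e^{2u}$. Then $(1+z)\ln^2(1+z)=4u^2e^{2u}\le4e^{2u}\sinh^2u=z^2$. \hfill$\blacksquare$

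\section{Achievability}
A {\em variable rate} code $C_n$ consists of a map $f_n$ from $\mathcal X^n$ to a prefix-free set of binary words, and a decoder $\hat X^n=g_n(f_n(X^n),Y^n)$. It is a {\em fixed rate} code if all the words have the same length. Let $L=|f_n(X^n)|\ln2$ be the codeword length in nats. The rate and the error probability are
\[
r(C_n)=\E L/n,\qquad P_e(C_n)=\Pr\{\hat X^n\ne X^n\}.
\]

\subsection{Variable Rate}
{\bfseries Theorem 1:} For every $n\ge1$ and $0<\epsilon<1$ there is a variable rate code with $P_e(C_n)\le\epsilon$ and
\begin{align*}
r(C_n)\le{}&H(X|Y)+\sigma_D\sqrt{\frac{2\ln(1/\epsilon)}{n}}\\
&+\frac{2b\ln(1/\epsilon)+\ln(16nb)}{n}.
\end{align*}
{\em Proof:} Independently for each $x^n$, draw a uniform string of
\[
k(x^n)=\big\lceil (M(x^n)+a\tau)/\ln2\big\rceil
\]
bits. The function $k$ takes at most $nb/\ln2+2\le4nb$ values. The codeword of $x^n$ is a header of $\lceil\log_2(4nb)\rceil$ bits that identifies $k(x^n)$, followed by the string. The set of codewords is prefix-free, and
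\[
\E L\le nH(X|Y)+a\tau+\ln(16nb).
\]
As $a\tau=a\sigma\sqrt n+2b\ln(1/\epsilon)$, this is the stated rate.

Among the sequences with the received codeword, the decoder picks one that maximizes $p(\cdot|y^n)$. Given $(x^n,y^n)$, an error requires another sequence that has the same codeword and is at least as likely. By \eqref{split}, at most $e^{M+U}$ sequences are that likely. Each shares the codeword of $x^n$ with probability at most $2^{-k(x^n)}\le e^{-M-a\tau}$. Take $\lambda=a/\tau\le1$. By \eqref{m2}, the error probability averaged over the strings is at most
\begin{align}
\E\min\{1,e^{U-a\tau}\}&\le e^{-\lambda a\tau}\big(\E e^{\lambda U_1}\big)^n\nonumber\\
&\le e^{-a^2+a^2/2}=\epsilon.\label{bin}
\end{align}
Some choice of the strings does at least as well. \hfill$\blacksquare$

\subsection{Fixed Rate}
{\bfseries Theorem 2:} For every $n\ge1$ and $0<\epsilon<1$ there is a fixed rate code with $P_e(C_n)\le\epsilon$ and
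\[
r(C_n)\le H(X|Y)+\sigma_H\sqrt{\frac{2\ln(1/\epsilon)}{n}}+\frac{2b\ln(1/\epsilon)+\ln2}{n}.
\]
{\em Proof:} Use the same construction with the fixed rate splitting. Now $k$ is constant, so the header is omitted. \hfill$\blacksquare$

\section{Converse}
\subsection{Variable Rate}
{\bfseries Theorem 3:} Let $n\ge1$ and $0<\epsilon\le1/4$. Every variable rate code with $P_e(C_n)\le\epsilon$ satisfies
\begin{align*}
r(C_n)\ge{}&H(X|Y)+\sigma_D\sqrt{\frac{2\ln(1/\epsilon)}{n}}\\
&-\frac{8\sigma_D}{\sqrt n}-\frac{20b\ln(1/\epsilon)}{n}-4b\epsilon.
\end{align*}
{\em Proof:} Put
\[
\Delta=L-M+\ln(1/\epsilon),\qquad t=a\tau-2a^2b.
\]
Then $\Delta$ is a function of $X^n$ alone. We show that it is rarely much smaller than $t$.

{\em Step 1: Kraft's inequality.} By \eqref{split}, $U>\Delta$ means that $p(X^n|Y^n)<\epsilon e^{-L}$. For a fixed $y^n$, the sequences that are decoded correctly have distinct codewords, so their values of $e^{-L}$ sum to at most $1$. Hence $\Pr\{U>\Delta,\ \hat X^n=X^n\}\le\epsilon$, and
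\begin{equation}\label{kraft}
\Pr\{U>\Delta\}\le2\epsilon.
\end{equation}

{\em Step 2: Change of measure.} Fix $s>0$, and put $w=\max\{a-s,0\}$ and $\lambda=w/\tau$. Let $Q$ be the measure with density
\[
e^{\Lambda}=\prod_{i=1}^n(1+\lambda U_i)
\]
with respect to the law of $(X^n,Y^n)$. The factors are positive with mean $1$, so $Q$ is a probability measure under which the pairs are i.i.d. Since $\E[U_i|X_i]=0$, the law of $X^n$ is unchanged. Thus {\em $\Delta$ has the same law under $Q$ as before}. The mean of $U$ becomes
\[
\E_QU=n\lambda\sigma^2=\frac{w(\tau-ab)^2}{\tau}\ge w\tau-2a^2b\ge t-s\tau,
\]
where we used $a-s\le w\le a$. By \eqref{m1}, \eqref{m3} and \eqref{m4},
\[
\Var_QU\le\tau^2,\qquad \E_Q\Lambda\le w^2/2,\qquad \Var_Q\Lambda\le w^2.
\]

{\em Step 3: Chebyshev's inequality.} By these four bounds, the event
\[
G=\{U>t-2s\tau,\ \ \Lambda\le w^2/2+sw\}
\]
has $Q(G)\ge1-2/s^2$. (If $w=0$, then $\Lambda=0$ and the second condition always holds.) On $G$, the inequality $\Delta\le t-2s\tau$ forces $U>\Delta$, and the density of $Q$ is at most $e^{w^2/2+sw}$. So \eqref{kraft} gives
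\begin{align*}
\Pr\{\Delta\le t-2s\tau\}&=Q\{\Delta\le t-2s\tau\}\\
&\le2/s^2+Q(G\cap\{U>\Delta\})\\
&\le2/s^2+2\epsilon\,e^{w^2/2+sw}.
\end{align*}
If $s\ge a$, the last term is $2\epsilon$. If $s<a$, then $w^2/2+sw=(a^2-s^2)/2$, and the last term is $2e^{-s^2/2}\le2/s^2$. Therefore
\begin{equation}\label{tail}
\Pr\{\Delta\le t-2s\tau\}\le4/s^2+2\epsilon\quad\text{for all }s>0.
\end{equation}

{\em Step 4: Integration.} We have $\Delta\ge-nb$ and $t=a\sigma\sqrt n-a^2b\le n\sigma^2/(4b)\le nb$. Hence $t-\Delta\le2nb$, and \eqref{tail} with $u=2s\tau$ yields
\begin{align*}
t-\E\Delta&\le\int_0^{2nb}\Pr\{t-\Delta\ge u\}\,du\\
&\le\int_0^\infty\min\Big\{1,\frac{16\tau^2}{u^2}\Big\}\,du+4nb\epsilon\\
&=8\tau+4nb\epsilon.
\end{align*}
It remains to substitute. We have $nr(C_n)=nH(X|Y)+\E\Delta-a^2/2$, and since $a,b\ge1$,
\begin{align}
t-8\tau-a^2/2&=(a-8)\sigma\sqrt n-a^2b-8ab-a^2/2\nonumber\\
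&\ge(a-8)\sigma\sqrt n-20b\ln(1/\epsilon).\label{subst}
\end{align}
Dividing by $n$ proves the theorem. \hfill$\blacksquare$

\subsection{Fixed Rate}
{\bfseries Theorem 4:} Let $n\ge1$ and $0<\epsilon\le1/4$. Every fixed rate code with $P_e(C_n)\le\epsilon$ satisfies
\begin{align*}
r(C_n)\ge{}&H(X|Y)+\sigma_H\sqrt{\frac{2\ln(1/\epsilon)}{n}}\\
&-\frac{8\sigma_H}{\sqrt n}-\frac{20b\ln(1/\epsilon)}{n}.
\end{align*}
{\em Proof:} Use the fixed rate splitting. The identity $\E[U_i|X_i]=0$ served only to keep the law of $\Delta$ unchanged, and now $\Delta$ is a constant. So Steps 1--3 apply and \eqref{tail} holds. For $s=4$ its right side is less than $1$. Hence $\Delta>t-8\tau$, and \eqref{subst} finishes the proof. \hfill$\blacksquare$

\subsection{Comparison With the Earlier Statements}
The theorems of \cite{xu} assume that $P_{XY}$ has full support. Write $h_n=\ln(1/\epsilon_n)$, and let $\sigma$ be $\sigma_D$ or $\sigma_H$ as before.

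{\em The converse theorems.} For $\epsilon_n=1/\sqrt{n\ln n}$, Theorems 5 and 6 of \cite{xu} state that
\begin{equation}\label{xuconv}
r(C_n)\ge H(X|Y)+\sigma\sqrt{h_n/n}-O\big(1/\sqrt{n\ln n}\big).
\end{equation}
Their other remainders are $O(\ln n/n)$ and are absorbed here. For this $\epsilon_n$, Theorems 3 and 4 above give
\begin{align}
r(C_n)\ge{}&H(X|Y)+\big(\sqrt{2h_n}-8\big)\sigma/\sqrt n\nonumber\\
&-O\big(1/\sqrt{n\ln n}\big).\label{ours}
\end{align}
Since $\sqrt{2h_n}-8\ge\sqrt{h_n}$ for large $n$, this implies \eqref{xuconv}.

{\em The achievability theorems.} For $\epsilon_n\to0$ with $h_n=o(n)$, Theorems 3 and 4 of \cite{xu} state that there are codes with
\begin{equation}\label{xuach}
r(C_n)\le H(X|Y)+\sigma\sqrt{h_n/n}+O\big(1/\sqrt n+h_n/n\big).
\end{equation}
They assume $I(X;Y)>0$ for variable rates, and $I(X;Y)>0$ or $X$ nonuniform for fixed rates. Under full support these conditions say exactly that $\sigma>0$. So \eqref{xuach} contradicts \eqref{ours} when $\epsilon_n=1/\sqrt{n\ln n}$, and it is false as printed. The proofs in \cite{xu} drop the factor $1/2$ when they evaluate the exponent $\delta_n^2/(2\sigma^2)$. With $\sqrt2\,\sigma$ in place of $\sigma$, Theorems 1 and 2 above prove \eqref{xuach} with the same remainder. Applying them to $\epsilon_n/2$ makes the error bound strict at a cost of $O(1/\sqrt n)$.

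{\em Smaller terms.} Formulas \eqref{mainf} and \eqref{mainv} do not resolve terms below order $1/\sqrt n$. In particular, we do not reprove a finer intermediate estimate in the converse proofs of \cite{xu}, with leading term $\sigma\sqrt{\ln n/n}$, which is not part of the theorems there.

\end{document}
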